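# A SHARP THRESHOLD FOR THE GLOBAL CONVERGENCE OF SECANT-TYPE METHODS WITH RANDOM NODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a global convergence analysis for the full-step secant-type method whose second node is drawn at random from the ball about the current iterate of radius $\lambda$ times the last step. Let $\lambda\ge1$. In a separable Banach space, almost every relatively compact run with bounded inverse divided differences converges superlinearly to a solution. For every $\lambda<1$ this statement is false. For almost every $C^3$ map of $\mathbb R^d$, with the integral divided difference, it suffices that the run is bounded. For almost every solvable real or complex system of $d$ polynomial equations of degree $D\ge2$ in $d$ unknowns, $(d,D)\ne(2,2)$, no hypothesis on the run is needed. One fixed sampling rule then gives almost sure convergence from every pair of distinct initial points, and the expected time to reach a given accuracy is bounded independently of these points. Unequal degrees are covered when $\lambda>2$.

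## 1. Introduction

The subject of this paper is the iterative solution of an equation

$$F(x)=0\tag{1.1}$$

when no good initial approximation is available. Here $F$ maps a separable Banach space $\mathcal X$ into a Banach space $\mathcal Y$. We assume that $F$ has a *divided difference*, that is, a continuous map $\delta F:\mathcal X\times\mathcal X\to\mathcal L(\mathcal X,\mathcal Y)$ with

$$\delta F(x,y)(x-y)=F(x)-F(y).\tag{1.2}$$

Then $F$ is of class $C^1$ and $\delta F(x,x)=F'(x)$. A zero $x^*$ is *regular* if $F'(x^*)$ is invertible. The standard divided difference is

$$\delta F(x,y)=\int_0^1F'(x+\sigma(y-x))\,d\sigma.\tag{1.3}$$

Argyros and Magreñán [2] analyse the secant-type method

$$x_{n+1}=x_n-\mathcal A_n^{-1}F(x_n),\qquad \mathcal A_n=\delta F(x_n,y_n),\qquad n=0,1,2,\dots,\tag{1.4}$$

with $y_n=\theta_nx_n+(1-\theta_n)x_{n-1}$. The values $\theta_n=0,1,2$ give the secant method, Newton's method and a method of Kurchatov type. Their theorems, like those of [1, 7], are local or semilocal. They allow any real sequence with $|1-\theta_n|\le\lambda$, at the price of a convergence domain that shrinks as $\lambda$ grows.

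We show that the freedom in the choice of $y_n$ can be used to remove all smallness conditions on the initial data. We keep the bound of [2] in the form

$$\|y_n-x_n\|\le r_n,\qquad r_n:=\lambda\|x_n-x_{n-1}\|,\tag{1.5}$$

and draw $y_n$ at random from this ball. On the real line this is exactly the family of [2], and $\lambda=1$ means $\theta_n\in[0,2]$. In higher dimensions it amounts to an operator parameter with $\|I-\theta_n\|\le\lambda$. The step is never damped or rejected, and no merit function is used. There are three main results.

1. If $\lambda\ge1$, almost every relatively compact run with $\sup_n\|\mathcal A_n^{-1}\|<\infty$ converges superlinearly to a zero (Theorem 3.1). This fails for every $\lambda<1$ (Example 5.1). It also fails for scalar $\theta_n$ in the plane (Example 5.2).
2. For almost every $C^3$ map of $\mathbb R^d$, with (1.3) and $\lambda\ge1$, almost every bounded run converges superlinearly to a zero (Theorem 3.4 and Proposition 3.5).
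3. For analytic systems with a nondegenerate polynomial leading part and a finite nonempty set of zeros, all regular, a fixed sampling rule gives almost sure convergence from all distinct initial points. The waiting time has an exponential tail that is uniform in these points (Theorem 4.5). Here we use (1.3), with $\lambda\ge1$ for equal degrees and $\lambda>2$ otherwise.

The secant method itself can fail on open sets of initial points, even for polynomials [3, 6]. For Newton's method, a guarantee of the form of result 1 is classical once a line search is added [10, Section 8.2]. Descent methods for $\|F\|^2$ can dispense with invertibility, but in general they reach only critical points of that function; see, for example, [16]. Shub and Smale [13] constructed a damped, generally convergent iteration for complex polynomial systems.

The closest earlier result is due to Sumi [15]. He proved that Newton's method with large random complex damping factors converges almost surely, at a geometric rate, for every polynomial in one complex variable, multiple roots included. The idea that sufficiently large noise in a parameter destroys spurious attractors comes from his work. His proof uses one-dimensional holomorphic dynamics. Ours uses the fixed point argument behind the existence tests of interval analysis [12, Chapter 5], read in the contrapositive: if the ball (1.5) contains no zero, then some node produces a step longer than its radius.

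Almost sure convergence is also known for random search [14], and for a randomized Newton method for minimization on a torus [9]. Our results concern the iteration (1.4) itself. We make no claim that it is faster than these methods.

Section 2 contains three auxiliary results on the states of the method. Results 1 and 2 are proved in Section 3, and result 3 in Section 4. Section 5 gives the sharpness examples and an application to a boundary value problem.

## 2. States of the secant-type method

We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls. When $\delta F(x,y)$ is invertible, put

$$S(x,y)=x-\delta F(x,y)^{-1}F(x)=y-\delta F(x,y)^{-1}F(y).\tag{2.1}$$

The two expressions agree by (1.2). In particular, if $x$ or $y$ is a zero of $F$, then $S(x,y)$ is that zero.

A *state* is a pair $\omega=(x,r)\in\mathcal X\times[0,\infty)$, with *center* $x$ and *radius* $r$. A node $y\in\overline U(x,r)$ is *admissible* if $\delta F(x,y)$ is invertible. It then produces the *successor*

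$$\big(S(x,y),\ \lambda\|S(x,y)-x\|\big).$$

For $\|\xi\|\le1$, let $\omega^\xi$ be the successor produced by the node $x+r\xi$. It is defined on a relatively open set of pairs $(\omega,\xi)$ and is continuous there. With $\omega_n=(x_n,r_n)$ and $y_n=x_n+r_n\xi_n$, the method reads $\omega_{n+1}=\omega_n^{\xi_n}$.

**Lemma 2.1.** *Suppose that the admissible nodes are dense in $B=\overline U(x,r)$, and that $S(x,\cdot)$ maps them into a compact convex set $C\subseteq B$. Then $C$ contains a zero of $F$.*

*Proof.* For $y\in C$ let

$$\Gamma(y)=\{z\in C:\ F(x)+\delta F(x,y)(z-x)=0\}.$$

These sets are convex, and $\Gamma$ has a closed graph. They are nonempty, because if admissible nodes $y_k$ tend to $y$, then every cluster point of $S(x,y_k)$ lies in $\Gamma(y)$. By Kakutani's theorem in its Banach space form [4], such a map of a compact convex set has a fixed point $y\in\Gamma(y)$. By (1.2), $F(y)=0$. $\square$

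The next lemma is standard (compare [2, Theorem 4.1]).

**Lemma 2.2.** *Let $\lambda\ge1$, let $x^*$ be a regular zero and put $e_k=\|x_k-x^*\|$. For all small $\varepsilon>0$ the following holds. If $e_n<\varepsilon$ and $r_n<2\lambda\varepsilon$ for some $n$, then the method is well defined from then on and converges superlinearly to $x^*$, for every choice of nodes obeying (1.5). If $\delta F$ is Lipschitz near $(x^*,x^*)$, then $e_{k+1}\le Ce_ke_{k-1}$ for $k>n$.*

*Proof.* We have

$$x_{k+1}-x^*=\mathcal A_k^{-1}\big(\delta F(x_k,y_k)-\delta F(x_k,x^*)\big)(x_k-x^*).\tag{2.2}$$

For small $\varepsilon$, the hypotheses at index $k$ imply that $\mathcal A_k$ is invertible and $e_{k+1}\le e_k/2$. Then $r_{k+1}\le\frac32\lambda e_k$, so the hypotheses hold at index $k+1$. Hence $x_k\to x^*$, and $\|y_k-x^*\|\le2\lambda e_{k-1}$ for $k>n$. Both rate statements follow from (2.2). $\square$

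We impose the following sampling condition.

$(\mathcal S)$ For every open set $V$ meeting the unit ball there is $p(V)>0$ such that, at each step and conditionally on the past, $\xi_n\in V$ with probability at least $p(V)$.

It holds, for instance, if the $\xi_n$ are independent with a common law whose support is the closed unit ball.

**Lemma 2.3.** *Under $(\mathcal S)$, almost every well defined run has the following property. If $\omega$ is a cluster point of $\{\omega_n\}$ and $\|\xi\|\le1$, then $(\omega,\xi)$ is a cluster point of $\{(\omega_n,\xi_n)\}$. Consequently the cluster set of $\{\omega_n\}$ contains all successors of its elements.*

*Proof.* Let $O$ be an open set of states and let $V$ be as in $(\mathcal S)$. Given the past, the event $\{\omega_n\in O,\ \xi_n\in V\}$ has probability at least $p(V)\mathbf 1_{\{\omega_n\in O\}}$. By Lévy's conditional Borel–Cantelli lemma, almost surely this event occurs infinitely often if $\omega_n\in O$ infinitely often. Now let $O$ and $V$ range over countable bases. The last assertion follows by continuity. $\square$

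## 3. Global convergence of the secant-type method

The first theorem assumes neither a Lipschitz condition nor the existence of a solution.

**Theorem 3.1.** *Let $\lambda\ge1$, suppose that $(\mathcal S)$ holds, and let $x_{-1},x_0$ be arbitrary. Almost surely, if $\{x_n\}$ is well defined and relatively compact and $\sup_n\|\mathcal A_n^{-1}\|<\infty$, then $\{x_n\}$ converges superlinearly to a regular zero of $F$.*

*Proof.* Consider such a run with the property of Lemma 2.3. The cluster set $L$ of $\{\omega_n\}$ is nonempty and compact.

If $(x,r)\in L$ and $y\in\overline U(x,r)$, then $\delta F(x,y)$ is the limit of a subsequence of $\{\mathcal A_n\}$. The inverses of these operators are bounded, so $\delta F(x,y)$ is invertible. Thus every node of every state in $L$ is admissible, and its successor lies in $L$.

Choose $(x,r)\in L$ of maximal radius, and put $B=\overline U(x,r)$. By maximality,

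$$\|S(x,y)-x\|\le r/\lambda\le r\qquad\text{for each }y\in B.$$

The set $S(x,B)$ consists of centers of states in $L$, so it is relatively compact. Its closed convex hull is therefore a compact subset of $B$, and Lemma 2.1 gives a zero $x^*\in B$.

The node $x^*$ produces a state in $L$ with center $x^*$. For that state the node $x^*$ is again admissible. Hence $x^*$ is regular and $(x^*,0)\in L$. Lemma 2.2 completes the proof. $\square$

Next we remove the hypothesis on the inverses. For the rest of this section $\mathcal X=\mathcal Y=\mathbb R^d$ with the Euclidean norm, $F$ is of class $C^2$, and $\delta F$ is given by (1.3). Let $Z$ be the zero set of $F$ and put

$$\Sigma=\{x:\ \det\delta F(x,x^*)=0\text{ for some }x^*\in Z\}.$$

**Definition 3.2.** The map $F$ is *dispersive* if:

$(\mathcal D_1)$ for every $x$, the matrix $\delta F(x,y)$ is invertible for almost every $y$;

$(\mathcal D_2)$ for every $x\notin Z$, the derivative $\partial_yS(x,y)$ is invertible for almost every $y$.

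A *trap* is a nonempty set $\mathcal T\subseteq(\mathbb R^d\setminus Z)\times(0,\infty)$ that is closed in $\mathbb R^d\times(0,\infty)$ and contains all successors of its elements.

By $(\mathcal D_2)$, preimages of null sets under $S(x,\cdot)$ are null when $x\notin Z$. By $(\mathcal D_1)$ and the symmetry of (1.3), the set $\Sigma$ is null when $Z$ is countable.

**Lemma 3.3.** *Let $\lambda\ge1$, let $F$ be dispersive with $Z$ at most countable, and let $\mathcal T$ be a trap. Then:*

(a) *if $(x,r)\in\mathcal T$ and $x\notin\Sigma$, then $\overline U(x,r)\cap Z=\emptyset$;*

(b) *the centers of the states in $\mathcal T$ form an unbounded set.*

*Proof.* (a) A zero in the ball would be an admissible node, and its successor would have its center in $Z$.

(b) Suppose that the centers are bounded. Consider the successors of elements of $\mathcal T$ whose centers lie outside $\Sigma$, and let $\mathcal T'$ be their closure in $\mathcal T$. Almost every node of a state in $\mathcal T$ produces such a successor. Hence $\mathcal T'$ contains all successors of elements of $\mathcal T$. By (a) and a passage to the limit,

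$$U(x,r)\cap Z=\emptyset\qquad\text{for each }(x,r)\in\mathcal T'.\tag{3.1}$$

The set $\mathcal T'$ is bounded and closed in $\mathbb R^d\times(0,\infty)$, so it has an element $(x,r)$ of maximal radius. Let $E$ be the closure of the set of values $S(x,y)$ at the admissible nodes of this state. Maximality gives $E\subseteq\overline U(x,r)$. By Lemma 2.1, the convex hull of $E$ contains a zero $x^*$.

By (3.1), $\|x^*-x\|=r$. Thus $x^*$ is an extreme point of the ball, and so $x^*\in E$. Then $(x^*,\lambda r)$ is a limit of successors and belongs to $\mathcal T$, a contradiction. $\square$

**Theorem 3.4.** *Let $F$ be dispersive with only regular zeros, and let $\lambda\ge1$. Suppose that $(\mathcal S)$ holds and that the conditional laws of the $\xi_n$ have densities. Then for all $x_{-1}\ne x_0$, almost surely, $\{x_n\}$ is well defined and either is unbounded or converges superlinearly to a zero of $F$.*

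*Proof.* By $(\mathcal D_1)$, the node $y_n$ is almost surely admissible when $r_n>0$. If $r_n=0$, then $y_n=x_n$ is a regular zero. So the run is almost surely well defined.

Consider a bounded run with the property of Lemma 2.3, and let $L$ be the cluster set of its states. If a state in $L$ has center $x^*\in Z$, then its successor $(x^*,0)$ lies in $L$, and Lemma 2.2 applies.

Otherwise $\liminf\|F(x_n)\|>0$. Since $r_{n+1}\ge\lambda\|F(x_n)\|/\|\mathcal A_n\|$ and $\{\mathcal A_n\}$ is bounded, all radii in $L$ are positive. Then $L$ is a bounded trap. Regular zeros are isolated, so this contradicts Lemma 3.3. $\square$

The hypotheses on $F$ hold for almost every smooth map, in the sense of prevalence [8].

**Proposition 3.5.** *Let $F_0\in C^3(\mathbb R^d,\mathbb R^d)$, and let $\mathcal P$ be the space of polynomial maps of degree at most $3d+2$. For almost every $P\in\mathcal P$, the map $F=F_0+P$ is dispersive and has only regular zeros.*

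*Proof.* Regularity follows from Sard's theorem by varying the constant term.

Put $w=F(x)$, $A=\delta F(x,y)$ and $Q=\partial_y\delta F(x,y)$. The bilinear map $Q$ is symmetric, and

$$\partial_yS(x,y)=A^{-1}Q[A^{-1}w,\cdot\,].\tag{3.2}$$

Call $(w,A,Q)$ *bad* if $A$ is singular, or if $w\ne0$ and (3.2) is singular. For each $w$, the bad pairs $(A,Q)$ lie in a proper algebraic subset. Indeed, for $w\ne0$, take $A=I$ and $Q[a,b]=\ell(a)b+\ell(b)a$, where $\ell$ is linear and $\ell(w)=1$. Then (3.2) has determinant $2$.

Fix distinct points $y_0,\dots,y_d$, and let $A_i,Q_i$ correspond to $y=y_i$. Consider the $C^1$ map

$$\Psi(x,P)=(w,A_0,Q_0,\dots,A_d,Q_d).$$

For fixed $x$ it is affine in $P$, and we claim that it is onto. Write $P=\sum_kP_k(\cdot-x)$ with $P_k$ homogeneous of degree $k$. Then $P(x)=P_0$ and $\delta P(x,y)=G'(y)$, where $G=\sum_{k\ge1}P_k(\cdot-x)/k$. By Hermite interpolation in degree $3d+2$, the first two derivatives of $G$ at $d+1$ points can be prescribed freely. This proves the claim, so $\Psi$ is a submersion.

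The tuples for which all $d+1$ triples $(w,A_i,Q_i)$ are bad form a semialgebraic set of codimension at least $d+1$. Its preimage under $\Psi$ is a finite union of $C^1$ manifolds of dimension less than $\dim\mathcal P$. The projection of this preimage to $\mathcal P$ is null.

By Fubini's theorem, almost every $P$ has the following property: for almost every $(y_0,\dots,y_d)$, no $x$ makes all the triples bad. For such $P$ and any $x$, the set of $y$ giving a bad triple has a null $(d+1)$-fold Cartesian power. Hence it is null. $\square$

## 4. Global convergence for systems with a polynomial leading part

In this section no hypothesis on the run is made. Let $\mathcal X=\mathcal Y=\mathbb K^d$, where $\mathbb K=\mathbb R$ or $\mathbb C$, with the Euclidean norm and the divided difference (1.3). Section 3 applies to $\mathbb C^d=\mathbb R^{2d}$.

Let $H=(H_1,\dots,H_d)$, where $H_i$ is a homogeneous polynomial over $\mathbb K$ of degree $D_i\ge2$. A vector $w\ne0$ is *pure* if all indices $i$ with $w_i\ne0$ have the same degree $D_i$.

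**Definition 4.1.** The map $H$ is *nondegenerate* if:

$(\mathcal H_1)$ $H$ has no zero in $\mathbb C^d\setminus\{0\}$ (so that $H$ is a finite map and $\det H'\not\equiv0$);

$(\mathcal H_2)$ for every pure $w\in\mathbb K^d$, the Jacobian determinant of $y\mapsto H'(y)^{-1}w$ is not identically zero.

For such $H$, the class $\mathcal K(H)$ consists of the analytic maps $F:\mathbb K^d\to\mathbb K^d$ whose zero set $Z$ is finite and nonempty and which satisfy

$$\|F_i'(x)-H_i'(x)\|=o(\|x\|^{D_i-1})\quad\text{as }\|x\|\to\infty,\qquad i=1,\dots,d.$$

This class contains every polynomial system with leading forms $H_i$ that has a zero in $\mathbb K^d$. In particular it contains $H$.

**Lemma 4.2.** *If $(D_1,\dots,D_d)\ne(2,2)$, then every $H$ outside a proper algebraic subset of the coefficient space is nondegenerate. For $d=1$, every $H\ne0$ is nondegenerate.*

*Proof.* The case $d=1$ is clear, and $(\mathcal H_1)$ is the nonvanishing of the resultant. We verify $(\mathcal H_2)$ over $\mathbb C$.

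After a reordering and an invertible linear change among the equations of one degree, we may take $w$ to be the last coordinate vector. The map $y\mapsto H'(y)^{-1}w$ is then homogeneous of degree $1-D_d\ne0$. It therefore suffices to show that the induced rational self-map $\pi$ of $\mathbb P^{d-1}$ is dominant.

Let $d=2$. Then $\pi=[-\partial_2H_1:\partial_1H_1]$ is constant only if $H_1$ is a power of a linear form. If $D_1\ne D_2$, generically neither equation is such a power. If $D_1=D_2=D\ge3$, these powers form a curve in $\mathbb P^D$, which a generic pencil misses.

Let $d\ge3$. On $\mathbb P^{d-1}\times\mathbb P^{d-1}$, the forms $h_i(y,s)=H_i'(y)s$ are sections of the ample line bundles $\mathcal O(D_i-1,1)$. For nonzero $y$ and $s$, the linear map $H\mapsto H'(y)s$ is onto $\mathbb C^d$. By Bertini's theorem, for generic $H$ the hypersurfaces $h_i=0$ meet transversally along

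$$J=\{h_1=\dots=h_d=0\}.$$

This property is unaffected by the linear changes above, so it is available for all $w$ simultaneously.

The zero locus of a section of an ample vector bundle on a smooth irreducible projective variety is connected if the rank is less than the dimension (Sommese; see [11, Theorem 7.1.1]). Since $d<2d-2$, the set $J$ is connected.

Put $J'=\{h_1=\dots=h_{d-1}=0\}$. Each irreducible component of $J'$ has positive dimension, so it meets $J$ by ampleness. By transversality $J'$ is smooth along $J$, so no point of $J$ lies on two components. As $J$ is connected, $J'$ is irreducible.

The part of $J'$ where $\det H'(y)\ne0$ is therefore dense, and it is the graph of $\pi$. Finally, $J'$ projects onto the second factor, because $d-1$ forms of positive degree always have a common zero in $\mathbb P^{d-1}$. Hence $\pi$ is dominant. $\square$

For $F\in\mathcal K(H)$ and $t>0$ put $\Delta_t=\operatorname{diag}(t^{D_i-1})$ and $F_t(x)=t^{-1}\Delta_t^{-1}F(tx)$. Then $F_t\to H$ and $\delta F_t\to\delta H$ locally uniformly as $t\to\infty$. Indicating the map by a subscript on $S$, we have

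$$\begin{gathered}\delta F(tx,ty)=\Delta_t\,\delta F_t(x,y),\qquad S_F(tx,ty)=t\,S_{F_t}(x,y),\\ \delta H(0,y)=\delta H(y,0)=\operatorname{diag}(1/D_i)\,H'(y).\end{gathered}\tag{4.1}$$

**Lemma 4.3.** *Every $F\in\mathcal K(H)$ is dispersive.*

*Proof.* Fix $x$. By (4.1), $\Delta_t^{-1}\delta F(x,ty)\to\delta H(0,y)$. So the analytic function $\det\delta F(x,\cdot)$ is not identically zero, which gives $(\mathcal D_1)$.

Let $F(x)\ne0$, and let $D$ be the least $D_i$ with $F_i(x)\ne0$. Put $w_i=D\cdot F_i(x)$ if $D_i=D$, and $w_i=0$ otherwise. Then $w$ is pure, and

$$t^{D-1}\big(x-S(x,ty)\big)\to H'(y)^{-1}w$$

locally uniformly where $\det H'(y)\ne0$. By $(\mathcal H_2)$ the limit is a local diffeomorphism somewhere. By the stability of the Brouwer degree, the image of $S(x,\cdot)$ has an interior point. Sard's theorem then shows that $\det\partial_yS(x,\cdot)\not\equiv0$. By (3.2), its product with $(\det\delta F(x,\cdot))^{d+1}$ is analytic on $\mathbb K^d$. This gives $(\mathcal D_2)$. $\square$

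From now on we assume that

$$\lambda\ge1\ \text{ and }\ D_1=\dots=D_d,\qquad\text{or}\qquad\lambda>2.\tag{4.2}$$

Consider the method applied to $H$, on $\Omega=(\mathbb K^d\setminus\{0\})\times(0,\infty)$. Let

$$O_0=\{(u,r)\in\Omega:\ \det H'(u)\ne0,\ r>\|u\|\},$$

and let $O_{j+1}$ be the set of states in $\Omega$ with a successor in $O_j$. All these sets are open.

**Lemma 4.4.** *Under (4.2), the sets $O_j$ cover $\Omega$.*

*Proof.* Since $H$ is dispersive, after one step we may assume that $\det H'(u)\ne0$.

Suppose first that all degrees equal $D$. Take the node $(1-\rho)u$, where $\rho=\min\{r/\|u\|,2/3\}$. Euler's identity $H'(u)u=D\cdot H(u)$ gives

$$S_H(u,(1-\rho)u)=(1-q)u,\qquad q=\frac{\rho}{1-(1-\rho)^D}\in(\rho,1).$$

The center stays on its ray, and the ratio $r/\|u\|$ becomes $\lambda q/(1-q)>\rho/(1-\rho)$. If the old ratio is at least $2/3$, the new one exceeds $2$. Otherwise its reciprocal drops by more than $1$. So $O_0$ is reached in finitely many steps.

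Suppose now that $\lambda>2$, and choose $\gamma<1$ with $\gamma(\lambda-1)>1$. Let $(u_j,r_j)\notin O_0$ satisfy $\det H'(u_j)\ne0$. Then $\overline U(u_j,\gamma r_j)$ contains no zero of $H$. By Lemma 2.1, some node in this ball gives a step longer than $\gamma r_j$. After a small change of the node, the successor also satisfies $\det H'(u_{j+1})\ne0$.

Thus $r_{j+1}>\gamma\lambda r_j$. If $O_0$ were never reached, we would have $r_j\to\infty$ and

$$r_j\le\|u_j\|\le\|u_0\|+\frac1\lambda\sum_{i=1}^jr_i\le\|u_0\|+\frac{\gamma}{\gamma\lambda-1}\,r_j.$$

This is impossible, since $\gamma<\gamma\lambda-1$. $\square$

Fix any ball $W\subset\mathbb K^d$ of positive radius. It need not contain a zero, and it serves only to bring distant iterates back. We use the following rule, with independent draws at each step.

$(\mathcal R)$ Toss a fair coin and draw $z$ uniformly from $W$. If the coin shows heads and $z\in\overline U(x_n,r_n)$, put $y_n=z$. Otherwise draw $y_n$ uniformly from $\overline U(x_n,r_n)$.

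**Theorem 4.5.** *Let $F\in\mathcal K(H)$, assume (4.2), and choose the nodes by $(\mathcal R)$. For $\varepsilon>0$, let $\tau$ be the first $n\ge0$ with $\operatorname{dist}(x_n,Z)<\varepsilon$ and $r_n<\varepsilon$. There are $C>0$ and $\kappa\in(0,1)$ such that, for all $x_{-1}\ne x_0$, the method is almost surely well defined up to time $\tau$ and*

$$\Pr(\tau>n)\le C\kappa^n\qquad\text{for each }n\ge0.\tag{4.3}$$

*If all zeros of $F$ are regular, then $\{x_n\}$ almost surely converges superlinearly to a zero. The expected number of steps needed to reach an accuracy $\eta<1/e$ is then at most $C'+\log_\phi\ln(1/\eta)$, where $\phi=(1+\sqrt5)/2$ and $C'$ is independent of $x_{-1}$, $x_0$ and $\eta$.*

*Proof.* Let $N=\{(x,r):\operatorname{dist}(x,Z)<\varepsilon,\ r<\varepsilon\}$. A successor of radius $0$ lies in $N$. So by $(\mathcal D_1)$, the states form a well defined Markov chain up to time $\tau$.

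Let $p_m(\omega)$ be the probability that $\tau\le m$ when the chain starts at $\omega$. By the Markov property, (4.3) follows if some $p_m$ has a positive lower bound on the states of positive radius.

Call a sequence of states $\omega_k=(a_k,b_k)$ *stuck* if $p_m(\omega_k)\to0$ for every $m$. If no $p_m$ has a positive lower bound, then choosing $p_k(\omega_k)<1/k$ gives a stuck sequence. We show that no stuck sequence exists. We pass to subsequences freely.

*Step 1. Successors of a stuck sequence are stuck.* We may assume that $p_{k+1}(\omega_k)\le2^{-k}$. By $(\mathcal R)$, the average of $p_k(\omega_k^\xi)$ over the unit ball is at most $2p_{k+1}(\omega_k)$. Hence $\sum_kp_k(\omega_k^\xi)<\infty$ for almost every $\xi$. Since $p_m$ increases with $m$, the sequence $\{\omega_k^\xi\}$ is stuck for almost every $\xi$.

In the same way, if $W\subseteq\overline U(a_k,b_k)$ for all $k$, then the successors produced by a fixed node $z$ form a stuck sequence for almost every $z\in W$. Below, $\xi$ and $z$ are always taken from these sets of full measure.

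*Step 2. Return from infinity.* Suppose that $t_k=\|a_k\|\to\infty$. We claim that, for almost every $z\in W$, finitely many applications of Step 1 give a stuck sequence whose centers tend to $z$ and whose radii tend to infinity.

We may assume that $a_k/t_k\to u$ and $b_k/t_k\to\rho\in[0,\infty]$. Then $F(a_k)=t_k\Delta_{t_k}(H(u)+o(1))$ with $H(u)\ne0$. Let $s_k=S(a_k,a_k+b_k\xi)-a_k$.

*Case 1: $\rho=\infty$.* Choose $\xi$ with $\det H'(\xi)\ne0$. By (4.1),

$$s_k/t_k=-\big(\delta H(0,\xi)+o(1)\big)^{-1}\Delta_{t_k/b_k}\big(H(u)+o(1)\big)\to0.$$

So the successors fall under Case 2.

*Case 2: $\rho=0$.* Here $(H'(u)+o(1))\,s_k/t_k=-H(u)+o(1)$. If $\|s_k\|/t_k\to\infty$, the successors fall under Case 3 with ratio $\lambda$. Otherwise we may assume that $s_k/t_k\to s$, where $H'(u)s=-H(u)$. Then $s\ne0$. Also $s\ne-u$, because $H'(u)u=\operatorname{diag}(D_i)H(u)\ne H(u)$. So the successors fall under Case 3 with ratio $\lambda\|s\|/\|u+s\|$.

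*Case 3: $0<\rho<\infty$.* By Lemma 4.4, $(u,\rho)\in O_j$ for some $j$. If $j>0$, the vectors $\xi$ whose successor for $H$ lies in $O_{j-1}$ form a nonempty relatively open subset of the unit ball. For such $\xi$, the states $\omega_k^\xi/t_k$ converge to that successor, by (4.1).

After $j$ steps we obtain a stuck sequence with $(a_k,b_k)/t_k\to(u',r')\in O_0$. Its balls contain $W$ for large $k$. By (2.1) and (4.1), the node $z$ gives

$$S(a_k,z)=z-\big(\delta H(u',0)+o(1)\big)^{-1}\Delta_{t_k}^{-1}F(z)\to z,$$

and the new radii tend to infinity. This proves the claim.

*Step 3. Some stuck sequence has a limit of positive radius.* A stuck sequence has no limit in the open set $N$. Nor can it converge to $(x^*,r)$ with $x^*\in Z$ and $r>0$, since its successors would converge to $(x^*,0)\in N$ for almost every $\xi$.

Let $\mathcal T$ be the set of limits of stuck sequences in $\mathbb K^d\times(0,\infty)$. Every stuck sequence has a subsequence of one of four types, and each type yields an element of $\mathcal T$.

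(i) $a_k\to a$ and $b_k\to b\in(0,\infty)$. Then $(a,b)\in\mathcal T$.

(ii) $a_k\to a$ and $b_k\to\infty$. Choose $z\in W$ with $\delta F(a,z)$ invertible. The successors converge to $(S(a,z),\lambda\|S(a,z)-a\|)$. This limit is not in $N$, so its radius is positive.

(iii) $\|a_k\|\to\infty$. Step 2 leads to type (ii).

(iv) $a_k\to a$ and $b_k\to0$. Then $F(a)\ne0$, so the next steps are bounded away from zero. A subsequence of the successors is of type (i) or (iii).

*Step 4. Contradiction.* By a diagonal argument, $\mathcal T$ is closed in $\mathbb K^d\times(0,\infty)$. By Step 3 it is nonempty, is disjoint from $N$, and has no center in $Z$. If $\omega\in\mathcal T$, then $\omega^\xi\in\mathcal T$ for almost every $\xi$ by Step 1. By continuity this holds whenever $\omega^\xi$ is defined. Thus $\mathcal T$ is a trap, and every $p_m$ vanishes on it.

By Lemma 3.3(b), $\mathcal T$ contains a sequence whose centers tend to infinity. This sequence is stuck. Apply Step 2 to it, with $z$ outside the closed null set $\Sigma$. The resulting states lie in $\mathcal T$. For large $k$ their centers avoid $\Sigma$ and their balls contain $Z$. This contradicts Lemma 3.3(a), and (4.3) is proved.

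Finally, let the zeros be regular. Take $\varepsilon$ so small that Lemma 2.2 applies at each of them. From time $\tau$ on, the errors obey the recurrence of that lemma, which has order $\phi$. The expectation of $\tau$ is bounded by (4.3). $\square$

**Corollary 4.6.** *Use the rule $(\mathcal R)$.*

(a) *Fix degrees $D_i\ge2$ with $(D_1,\dots,D_d)\ne(2,2)$, and assume (4.2). All conclusions of Theorem 4.5 hold for almost every polynomial system of these degrees that has a zero in $\mathbb K^d$.*

(b) *For $d=1$ and $\lambda=1$, they hold for every polynomial of degree at least $2$ that has a zero in $\mathbb K$ and no multiple zero in $\mathbb K$.*

*Proof.* Apply Lemma 4.2. In (a), Sard's theorem shows that the zeros are regular for almost every constant term. $\square$

## 5. Examples

All examples use (1.3). The first shows that the threshold in Theorem 3.1 is exact.

**Example 5.1.** *For every $0<\lambda<1$ there are $m$, a $C^\infty$ map $F:\mathbb R^m\to\mathbb R^m$ that has a zero, and initial points with the following property. For all nodes obeying (1.5) in the Euclidean norm, $\{x_n\}$ is the same nonconstant periodic sequence, and $\sup_n\|\mathcal A_n^{-1}\|<\infty$.*

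The method will change one coordinate per step, as on the chain functions used for complexity lower bounds [5]. Here the chain is closed into a ring.

Choose $\lambda<\alpha<\beta<1$ and a smooth function $\chi$ with $\chi=0$ on $(-\infty,\alpha]$ and $\chi=1$ on $[\beta,\infty)$. Take an integer $c\ge(1-\beta)^{-2}$ and put $m=4c^2$. Then $m/2>2c+2$.

Extend the coordinates of $u\in\mathbb R^m$ to all integer indices by $u_{i+m}=1-u_i$. Let $a_j$ be the point with $u_i=0$ for $j\le i<j+m$, and hence $u_i=1$ for $j-m\le i<j$. The sequence $\{a_j\}$ has period $2m$, and $\|a_j-a_k\|^2=|j-k|$ for $|j-k|\le m$.

Put $B_j=U(a_j,\alpha)$. A point of $B_j$ differs from $a_j$ by more than $1-\beta$ in fewer than $c$ of its $m$ coordinates. Define

$$g_i(u)=1-\big(1-\chi(u_{i-1})\big)\prod_{p=c}^{2c}\big(1-\chi(u_{i+p})\big).$$

On $B_j$ we have

$$g_i=0\quad\text{for }j<i<j+m-2c,\qquad g_i=1\quad\text{for }j-m\le i<j-2c.\tag{5.1}$$

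In the first range all arguments of $\chi$ are below $\alpha$. In the second range at least one $u_{i+p}$ is at least $\beta$.

For $u\in B_j$, let $\Phi(u)$ be the point with coordinates $g_i(u)$ for $j-m/2\le i<j+m/2$. Two balls meet only if their indices differ by at most $3$ modulo $2m$. By (5.1), $g_i=1$ and $g_{i+m}=0$ on $B_j$ for $j-m/2\le i\le j-m/2+2$. So the definitions agree on overlaps. Moreover $\Phi(a_j)=a_{j+1}$.

Extend $\Phi$ to $\mathbb R^m$ by a smooth cutoff that is supported in $\bigcup B_j$ and equals $1$ near $\bigcup\overline U(a_j,\lambda)$. Put $F(u)=u-\Phi(u)$. This map has a zero by Brouwer's theorem.

For $y\in\overline U(a_j,\lambda)$ write $\delta F(a_j,y)=I-M$, with indices taken modulo $m$. The matrix $M$ has three properties.

- Column $j$ vanishes. The formulas for $\Phi$ on $B_j$ involve only indices in $(j-m,j+m)$, and $\chi(u_j)=0$ on $B_j$.
- Fewer than $c$ columns are nonzero. Column $l$ vanishes unless $y$ and $a_j$ differ by more than $1-\beta$ in coordinate $l$.
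- $M_{il}=0$ unless $l-i$ is congruent to one of the offsets $-1,c,c+1,\dots,2c$.

A simple cycle in the directed graph of $M$ would have length $k<c$. The sum of its offsets would either equal $-k$ or lie in $(0,2c^2)$, so it could not be divisible by $m$. Hence there is no cycle, $M$ is nilpotent, and $I-M$ is invertible. The inverses are bounded by compactness.

Since column $j$ vanishes,

$$(I-M)(a_{j+1}-a_j)=a_{j+1}-a_j=-F(a_j).$$

Thus $S(a_j,y)=a_{j+1}$. Starting from $x_{-1}=a_{-1}$ and $x_0=a_0$, we get $x_n=a_n$ and $r_n=\lambda$ for all $n$.

**Example 5.2.** Scalar parameters do not suffice in Theorem 3.1, however large $\lambda$ is. Let $\psi(t)=(3t-t^3)/2$ and

$$F(u,v)=(u+\psi(v),\ v-\psi(u)),\qquad x_{-1}=(-1,-1),\quad x_0=(1,-1).$$

For real $\theta_0$, the node lies on the line $v=-1$, where $\psi'(v)=0$. So $\mathcal A_0$ is lower triangular with unit diagonal. As $F(x_0)=(0,-2)$, we get $x_1=(1,1)$. The map $F$ commutes with rotation by a right angle. Hence the iterates run around the square for every real sequence $\{\theta_n\}$, and the inverses are bounded if $\{\theta_n\}$ is bounded.

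**Example 5.3.** Condition $(\mathcal H_2)$ cannot be omitted from Theorem 4.5. The real system $F(u,v)=(u^2-1,\ v^2-u)$ has a leading part satisfying $(\mathcal H_1)$, and its zeros $(1,\pm1)$ are regular. If $x_0$ lies on the line $u=-1$, then so do all later iterates.

**Example 5.4.** Theorems 3.4 and 4.5 fail for $\lambda<1/2$. Choose $\lambda<\alpha<1/2$ and $\eta>0$ with $\eta+\lambda(1+2\eta)\le\alpha$. Take a smooth function $f$ with $f(x)=1-x$ on $[-\alpha,\alpha]$, with $f(x)=x$ on $[1-\alpha,1+\alpha]$, and with $f(3)<0$.

Let $F$ be a polynomial with simple zeros that is sufficiently close to $f$ in $C^1[-1,3]$. Then $F$ has a real zero. The map $S$ sends pairs from the first interval into $U(1,\eta)$, and pairs from the second into $U(0,\eta)$. From $x_{-1}=1$ and $x_0=0$, the iterates alternate between these two sets forever.

We have not decided whether these two theorems hold for $1/2\le\lambda<1$, nor whether unequal degrees require $\lambda>2$.

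**Example 5.5.** Finally, we give an infinite-dimensional problem for which every run satisfies the hypotheses of Theorem 3.1. Consider

$$-u''+g(u)=\varphi,\qquad u(0)=u(1)=0,\tag{5.2}$$

where $\varphi\in C[0,1]$. Assume that $g\in C^1(\mathbb R)$ is bounded and nondecreasing, and that $(1+|t|)g'(t)$ is bounded. An example is $g=K\arctan$ with $K>0$ arbitrarily large.

Let $\mathcal G$ be the Green operator of $-u''$, and put $F(u)=u+\mathcal G(g(u)-\varphi)$ on $C[0,1]$. Then $\delta F(u,v)h=h+\mathcal G(qh)$, where $q=g[u,v]$ is the pointwise divided difference. Since $0\le q\le\sup g'$, the maximum principle gives

$$\|\delta F(u,v)^{-1}\|\le1+\tfrac18\sup g'.$$

The function $|a|\,g[a,b]$ is bounded on $\mathbb R^2$. For $|a-b|\ge|a|/2$ this follows from the bound on $g$, and otherwise from the bound on $|t|g'(t)$. The new iterate $w=S(u,v)$ solves

$$-w''+qw=qu-g(u)+\varphi,\qquad w(0)=w(1)=0,$$

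and the right-hand side is bounded independently of $u$ and $v$. Hence $x_1,x_2,\dots$ are bounded in $C^2[0,1]$, and so relatively compact in $C[0,1]$. By Theorem 3.1, under $(\mathcal S)$ and with $\lambda\ge1$, the method almost surely converges superlinearly to the solution of (5.2) from arbitrary initial functions.
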